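# Small-Loss Dynamic Regret of Smooth Functions Is Determined by the Boundary of the Domain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Small-loss bounds for convex and smooth functions replace the horizon $T$ by the cumulative loss $F_T$ of the comparators. The known dimension-free bounds require the losses to be non-negative *outside* the feasible domain. We determine what can be achieved without this requirement. For every convex domain and every path-length budget, we identify the best small-loss guarantee under one-gradient feedback, up to absolute constants. It is given by a geometric quantity: how far a martingale in the domain would leave the domain if its steps were magnified. Observing the whole loss function improves the guarantee by at most a factor $O(\log^3T)$. For static regret, the optimal constant is dimension-free on ellipsoids, logarithmic in the dimension $d$ on the simplex, and of order $\sqrt d$ on the cube. On domains with a smooth boundary, we give an explicit algorithm with dimension-free dynamic regret $O\big(\sqrt{(1+P_T\log T+F_T)(1+P_T\log T)}\big)$, where $P_T$ is the path-length. With one gradient per round, the logarithm is necessary even on an interval.

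## 1 Introduction

In online convex optimization, a player chooses $x_t$ from a convex set $\mathcal X$ and then pays $f_t(x_t)$ for a convex function $f_t$. In a changing environment, performance is measured by the *dynamic regret*

$$\mathrm{Reg}_T=\sum_{t=1}^Tf_t(x_t)-\sum_{t=1}^Tf_t(u_t)$$

against arbitrary comparators $u_1,\dots,u_T\in\mathcal X$. Write $P_T=\sum_{t\ge2}\|u_t-u_{t-1}\|$ for their path-length and $F_T=\sum_tf_t(u_t)$ for their loss. The minimax rate is $\Theta(\sqrt{T(1+P_T)})$ (Zhang et al., 2018). For smooth and non-negative functions, Zhao et al. (2020) proved the problem-dependent bound $O(\sqrt{(1+P_T+F_T)(1+P_T)})$, which extends the static bound of Srebro et al. (2010).

Zhao et al. point out a proviso: the functions must also be non-negative outside $\mathcal X$. This is a substantial restriction. Any convex loss can be made non-negative on $\mathcal X$ by subtracting its minimum over $\mathcal X$, after which $F_T$ measures how far the comparators are from the best feasible decisions. The existing theory instead measures them against infeasible decisions. When the constraint is active, that quantity is typically of order $T$, even if one feasible point minimizes every loss. The same obstacle appears in the worst-case dynamic regret bound of Yang et al. (2016), which needs interior minimizers.

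We therefore ask: *which domains admit small-loss bounds without exterior non-negativity, and what is the best bound on a given domain?*

**Our results.** We answer this question for all convex domains.

- **A characterization.** We define the *overshoot* of a domain and show that it determines the optimal trade-off in $\mathrm{Reg}_T\le\varepsilon F_T+A$ (Theorem 1). Its quadratic version $\kappa$ determines the optimal $K$ in $\mathrm{Reg}_T\le\sqrt{KF_T}+K$ (Theorem 2). Both results are sharp up to absolute constants under one-gradient feedback.
- **Richer feedback helps little.** Any horizon-free constant $K$ attainable with full information is attainable with one gradient per round, up to a factor $O(\log^3T)$ (Theorem 3).
- **Explicit values.** We evaluate or bound $\kappa$ on standard domains (Theorem 4). For example, for fixed $p>1$, the $p$-norm ball admits a dimension-free $O(1+\sqrt{F_T})$ static bound exactly when $p\le2$.
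- **Smooth boundaries.** If $\mathcal X$ is a union of balls of radius $\rho$, the small-loss dynamic bound holds with the smoothness $L$ replaced by $L+G/\rho$, where $G$ bounds the gradients, and with a logarithm on the path-length (Theorem 5). Both changes are necessary for one-gradient algorithms (Theorem 6).

**Technical contributions.** The main difficulty is the lower bound. An affine loss that vanishes on a supporting hyperplane has a large gradient and a small value near that hyperplane. However, it always pushes the player in the same direction, so it is easy to predict. The usual remedy is a random sign, but this destroys the small loss.

We instead play the affine loss rarely and cancel its mean with many weak, curved losses. The price of the curvature is quadratic in the strength of these losses, so it vanishes in the limit. We also let the unobserved part of each weak loss depend on the comparator. Together, these devices turn any martingale in the domain into a hard sequence of smooth functions, losing only a constant factor. For the upper bound, the value function of the same martingale problem serves as the regularizer.

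## 2 Related Work

### 2.1 Static Regret

Small-loss bounds began with prediction with expert advice (Littlestone and Warmuth, 1994; Freund and Schapire, 1997). Srebro et al. (2010) obtained dimension-free bounds for smooth functions from the inequality $\|\nabla f\|^2=O(Lf)$, which fails for functions that are non-negative only on the domain. Orabona et al. (2012) work under such an inequality, and Zhao et al. (2025) take the minima of the losses over an enlarged domain. Sakaue (2026) takes the minima over the domain itself and assumes no smoothness. In that generality, a dependence on the dimension is unavoidable even on a ball. Our question is what smoothness gives on each particular domain.

The link between regularizers and martingale inequalities goes back to Pisier (1975). Srebro et al. (2011) used it to show that mirror descent is nearly optimal for worst-case regret, and Theorem 2 is a small-loss counterpart of their result. Our general algorithm follows the relaxation method of Rakhlin et al. (2012). The overshoot can be written as an offset Rademacher complexity (Rakhlin and Sridharan, 2014; Foster et al., 2015). Such complexities are a known route to upper bounds. What is new here is that this one, which depends only on the domain, is also a lower bound for smooth functions.

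### 2.2 Dynamic Regret

Zinkevich (2003) introduced path-length bounds, and Zhang et al. (2018) obtained the minimax rate. Small-loss dynamic bounds are due to Zhao et al. (2020). They were extended to one-gradient feedback by Zhao et al. (2024) and to unbounded domains by Jacobsen and Cutkosky (2023). These results all rest on the inequality above.

Against the minimizers of the losses, with path-length $P_T^*$, Yang et al. (2016) obtained $O(1+P_T^*)$ from gradient feedback when the gradients vanish at the minimizers. Theorem 5 removes that condition on domains with a smooth boundary, at the cost of a logarithm.

## 3 Optimal Small-Loss Bounds on Every Domain

We state the assumptions, define the geometric quantities, and present the algorithm and its guarantees. The section ends with examples. Proofs are in Appendices A–D.

### 3.1 Assumptions

Norms are Euclidean unless indicated, and $\mathbb B$ is the unit ball. Fix a margin $\delta\in[0,D]$ and let $\mathcal X_\delta=\mathcal X+\delta\mathbb B$. The case of main interest is $\delta=0$.

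**Assumption 1.** The domain $\mathcal X\subset\mathbb R^d$ is compact and convex, contains the origin, and has diameter $D>0$.

**Assumption 2.** Each $f_t$ is convex and $L$-smooth on $\mathcal X_\delta$, with $L>0$, and $\|\nabla f_t\|\le G$ on $\mathcal X$.

**Assumption 3.** Each $f_t$ is non-negative on $\mathcal X_\delta$.

Algorithms are deterministic. A *one-gradient* algorithm observes only $g_t=\nabla f_t(x_t)$, and a *full-information* algorithm observes $f_t$. Our algorithms use only gradients, so their guarantees also hold with $F_T$ replaced by $\sum_t(f_t(u_t)-\min_{\mathcal X_\delta}f_t)$.

### 3.2 The Overshoot of a Domain

Let $\mathcal A$ be the set of affine functions $\ell$ with $\|\nabla\ell\|\le1$ and $\ell\ge0$ on $\mathcal X_\delta$. For $m\pm v\in\mathcal X$, define

$$o_\varepsilon(m,v)=\max_{\ell\in\mathcal A}\big(|\langle\nabla\ell,v\rangle|-\varepsilon\ell(m)\big)=\varepsilon\max_\pm\operatorname{dist}(m\pm v/\varepsilon,\mathcal X_\delta),$$

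$$\chi(m,v)=\sup_{\ell\in\mathcal A}\frac{\langle\nabla\ell,v\rangle^2}{\ell(m)},$$

with $0/0=0$. The first quantity measures how far the step $v$ leaves the domain after it is magnified by $1/\varepsilon$. The two are related by $o_\varepsilon\le\chi/(4\varepsilon)$.

Let $\mathcal U_n(P)\subset\mathcal X^n$ be the convex set of sequences with path-length at most $P$. A *scenario* of length $n$ is a map $u:\{\pm1\}^n\to\mathcal U_n(P)$. For independent uniform signs $\sigma_1,\dots,\sigma_n$, put

$$m_k=\mathbb E[u_k\mid\sigma_{<k}],\qquad v_k=\mathbb E[\sigma_ku_k\mid\sigma_{<k}].$$

Thus revealing $\sigma_k$ moves the conditional mean of $u_k$ from $m_k$ to $m_k+\sigma_kv_k$. We call a quantity at step $k$ *predictable* if it depends only on $\sigma_{<k}$. Define

$$\mathsf O_\varepsilon(P)=\sup\mathbb E\sum_ko_\varepsilon(m_k,v_k),\qquad\kappa(P)=\sup\mathbb E\sum_k\chi(m_k,v_k),$$

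where the suprema are over scenarios of all lengths. We call $\mathsf O_\varepsilon(P)$ the *overshoot*, and write $\mathsf O^n_\varepsilon(P)$ when the length is fixed to $n$. When $P=0$, the sequence $(m_k)$ is simply a dyadic martingale in $\mathcal X$.

### 3.3 Algorithm

The following form of the gradient-mapping inequality (Nesterov, 2004) replaces the self-bounding property.

**Lemma 1.** *For $x\in\mathcal X$ and $g=\nabla f_t(x)$, let $y=\Pi_{\mathcal X_\delta}[x-g/L]$, $b=L(x-y)$ and $\ell(z)=\langle g-b,z-y\rangle$. Then $\ell/G\in\mathcal A$ and*

$$\phi:=\ell(x)+\frac{\|b\|^2}{2L}\le f_t(x).$$

So a gradient splits into a part $\nabla\ell$ that is normal to the boundary and a self-bounded part $b$. The regularizer has to control both. For $\varepsilon>0$, let

$$c(m,v)=2G\,o_\varepsilon(m,v)+L\|v\|^2/\varepsilon .$$

For $w\in\mathcal U_T(P)$, let $W_t(w)$ be the supremum of $\mathbb E\sum_{s\ge t}c(m_s,v_s)$ over scenarios of length $T$ that have mean $w$ and depend only on $\sigma_t,\dots,\sigma_T$. Set $W_{T+1}=0$.

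**Algorithm 1.** At round $t$, choose $w^t\in\mathcal U_T(P)$ that minimizes

$$\Psi_t(w)=\sum_{s<t}\langle g_s,w_s\rangle-W_{t+1}(w)$$

to within $LD^2/(\varepsilon T)$. Play its $t$-th entry, $x_t=w^t_t$.

This algorithm uses the budget $P$ and is not meant to be efficient. Section 4 gives an explicit algorithm for smooth boundaries.

### 3.4 Regret Guarantees

Let $A^*_\varepsilon(P)$ be the infimum of all $A$ with the following property: for every $T$, some one-gradient algorithm ensures $\mathrm{Reg}_T\le\varepsilon F_T+A$ for all losses satisfying the assumptions and all comparators with $P_T\le P$. Define $K^*(P)$ in the same way for the guarantee

$$\mathrm{Reg}_T\le\sqrt{KF_T}+K.\tag{1}$$

**Theorem 1.** *For every domain, every $P\ge0$ and every $\varepsilon\in(0,1]$,*

$$\frac G2\,\mathsf O_{7\varepsilon}(P)\;\le\;A^*_\varepsilon(P)\;\le\;4G\,\mathsf O_{\varepsilon/4}(P)+\frac{16LD(D+P)}\varepsilon .$$

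**Theorem 2.** *There is an absolute constant $C$ such that, for every domain and every $P\ge0$,*

$$\frac{G\kappa(P)}{28}\;\le\;K^*(P)\;\le\;C\big(G\kappa(P)+LD(D+P)\big).$$

*If $LD\le G$, then $K^*(P)=\Theta(G\kappa(P))$, with absolute constants.*

**Remark 1.** The term $LD(D+P)$ is the constant obtained by Zhao et al. (2020) for functions that are non-negative everywhere. The term $G\kappa(P)$ is therefore the price of the boundary. The lower bounds do not involve $L$, so an arbitrarily small amount of curvature forces the full price.

**Theorem 3.** *Let $LD\le G$. Suppose that, for every horizon, some full-information algorithm satisfies (1) for all comparators with $P_T\le P$. Then*

$$G\varepsilon\,\mathsf O^T_\varepsilon(P)=O(K\log^3T)\quad\text{for all }T\ge2\text{ and }\varepsilon\in(0,1].$$

*Consequently, a one-gradient algorithm satisfies (1) at horizon $T$ with $K$ replaced by $O(K\log^3T)$.*

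### 3.5 Significance for Common Domains

Write $\Delta\psi(m,v)=\frac12(\psi(m+v)+\psi(m-v))-\psi(m)$ and $\operatorname{osc}\psi=\sup_{\mathcal X}\psi-\inf_{\mathcal X}\psi$. Call $\psi:\mathcal X\to\mathbb R$ *entropic* if $\Delta\psi\ge\chi$. Since

$$\tfrac12\big((z+\beta)\ln(z+\beta)+(z-\beta)\ln(z-\beta)\big)-z\ln z\ge\frac{\beta^2}{2z}\qquad(|\beta|\le z),\tag{2}$$

it suffices that $\psi-2\ell\ln\ell$ be convex for every $\ell\in\mathcal A$.

**Theorem 4.** *The static constant $\kappa(0)$ equals the least oscillation of an entropic function. For $\delta=0$ it satisfies the following bounds.*

| Domain | $\kappa(0)/D$ |
|---|---|
| Body with a $\nu$-self-concordant barrier | at most $24\nu$, hence always $O(d)$ |
| Ellipsoid of any eccentricity | $\Theta(1)$ |
| $p$-norm ball, $1<p\le2$ | $O(1/(p-1))$ |
| $p$-norm ball, $p>2$ | $\Omega(d^{1/2-1/p})$ |
| Cube | $\Theta(\sqrt d)$ |
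| Polytope with $N$ vertices | at most $2\ln N$ |
| Probability simplex | $\Theta(\log d)$ |

Two instances show why both the geometry and a new algorithm are needed.

**Instance 1 (no algorithm works on a large cube).** Consider the folklore construction $\mathcal X=[-r,r]^T$ and $f_t(x)=G(r-\sigma_tx^{(t)})$, where $x^{(t)}$ is the $t$-th coordinate and the signs are random. The fixed comparator $r\sigma$ has $F_T=0$. Every algorithm has expected regret $GrT=GD\sqrt T/2$.

**Instance 2 (gradient descent fails on an interval).** Run projected gradient descent on $[0,1]$ from $x_1=0$ with a fixed step size $\eta$, and let $T$ be even. If the losses alternate between $\frac12(x-T^{-1/2})^2$ and $x$, then the comparator $0$ has $F_T=1/4$ and the regret is at least $\min\{\eta,1\}\sqrt T/2$. If every loss is $1-x$, then the comparator $1$ has $F_T=0$ and the regret is at least $\min\{T,1/\eta\}/2$. So every step size suffers $\Omega(T^{1/4})$ on one of the two sequences. Theorems 2 and 4 give $O(1)$ on both.

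## 4 Dimension-Free Bound for Smooth Boundaries

Call $\mathcal X$ *$\rho$-round* if it is a union of closed balls of radius $\rho$. A ball is $(D/2)$-round. In this section the losses satisfy the assumptions with margin zero. Proofs are in Appendix E.

**Expert-algorithm.** Let $s(x)=\operatorname{dist}(x,\partial\mathcal X)$, which is concave and $1$-Lipschitz on $\mathcal X$. With $\delta_T=D/T$, define

$$h(s)=(s+\delta_T)\ln\frac{s+\delta_T}{D+\delta_T}-s,\qquad\psi(x)=4h(s(x))+\frac{8\|x\|^2}\rho,\qquad R=\frac{G\psi+2L\|\cdot\|^2}{4\varepsilon}.$$

This regularizer is Euclidean along the boundary and entropic across it. The shift $\delta_T$ keeps its gradient bounded, as lower bounds on the weights do in expert tracking (Herbster and Warmuth, 2001).

Extend $R$ to a convex function on $\mathbb R^d$ with the same Lipschitz constant. The expert runs mirror descent from $\theta_1=0$ and $x_1=\arg\min_{\mathcal X}R$:

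$$x_{t+1}=\arg\min_{x\in\mathcal X}\big\{R(x)-\langle\theta_t-g_t,x\rangle\big\}.$$

Here $\theta_{t+1}\in\partial R(x_{t+1})$ is a subgradient that certifies optimality, meaning that $\theta_t-g_t-\theta_{t+1}$ lies in the normal cone of $\mathcal X$ at $x_{t+1}$.

**Meta-algorithm.** We use the two-layer structure of Zhao et al. (2020). Run $N=\lceil\frac12\log_2T\rceil+1$ experts with $\varepsilon_i=2^{-i-1}$, each querying its own gradient. Play $x_t=\sum_ip_{t,i}x_{t,i}$, where the weights are those of AdaHedge (de Rooij et al., 2014) on the losses $\langle\nabla f_t(x_t),x_{t,i}\rangle$.

**Regret analysis.** Let

$$K_T=8(L+G/\rho)D(D+P_T)+2GP_T\ln(1+T).$$

**Theorem 5.** *Let $\mathcal X$ be $\rho$-round. The following hold for any comparator sequence.*

*(a) For $\varepsilon\le1/4$, the expert-algorithm satisfies $\mathrm{Reg}_T\le4\varepsilon F_T+3K_T/\varepsilon$.*

*(b) The meta-algorithm knows neither $P_T$ nor $F_T$ and satisfies (1) with $K=O\big(K_T+(GD+LD^2)\ln N\big)$.*

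*(c) Given a budget $P\ge P_T$, a one-gradient algorithm satisfies (1) with $K=O(K_T)$, where $K_T$ is evaluated at $P$.*

**Remark 2.** Treating $\ln N=O(\log\log T)$ as a constant, part (b) is the bound in the abstract. Now apply part (a) with $\varepsilon=1/4$ to the minimizers of the losses. This gives worst-case dynamic regret $O(1+P_T^*\log T)$ from one gradient per round, wherever the minimizers lie.

**Theorem 6.** *Suppose an algorithm satisfies (1) at horizon $T$ for all comparators with $P_T\le P$.*

*(a) Suppose it is a one-gradient algorithm, $LD\le G$, $P\ge2D$ and $TLD^2\ge64GP$. Then on every domain,*

$$K=\Omega\Big(GP\log\frac{TLD^2}{GP}\Big).$$

*(b) On the $\rho$-round domain $[-\rho,\rho]^d+\rho\mathbb B$, with any feedback and $T\ge d(1+P/D)$, we have $K=\Omega(GD(D+P)/\rho)$.*

For example, take a ball of any dimension, with constants $G,L,D$ satisfying $LD\le G$, and let $2D\le P\le T^{0.99}$. For large $T$, the optimal one-gradient constant is $\Theta(P\log T)$.

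## 5 Conclusion

Without exterior non-negativity, the best small-loss bound for smooth functions is governed by the overshoot of the domain. The characterization is sharp up to absolute constants for one-gradient algorithms, and up to $O(\log^3T)$ for full-information algorithms. Smooth boundaries preserve dimension-free dynamic regret, while on the cube even the static constant grows as $\sqrt d$. It remains open to find the exact gap between the two feedback models, and to compute a near-optimal entropic function efficiently for a general domain.

## A Proof of the Upper Bounds

### A.1 Preliminary Lemmas

*Proof of Lemma 1.* The optimality condition for the projection says that $\ell\ge0$ on $\mathcal X_\delta$. At $z=x$ it gives $\langle g-b,b\rangle\ge0$, so $\|g-b\|\le\|g\|\le G$. By smoothness,

$$0\le f_t(y)\le f_t(x)-\langle g,x-y\rangle+\tfrac L2\|x-y\|^2=f_t(x)-\ell(x)-\frac{\|b\|^2}{2L}.\qquad\square$$

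**Lemma 2.** *Let $g=\nabla\ell+b$ with $\ell/G\in\mathcal A$. For $x,z\in\mathcal X$, put $m=(x+z)/2$ and $v=(z-x)/2$. Then*

$$\langle g,x-z\rangle\le c(m,v)+2\varepsilon\Big(\ell(x)+\frac{\|b\|^2}{2L}\Big).$$

*Proof.* We claim that $\ell(x)-\ell(z)\le2Go_\varepsilon(m,v)+2\varepsilon\ell(x)$. This is clear if $\ell(z)\ge\ell(x)$. Otherwise $\ell(m)\le\ell(x)$, and $\ell(x)-\ell(z)=2|\langle\nabla\ell,v\rangle|\le2Go_\varepsilon(m,v)+2\varepsilon\ell(m)$. It remains to add $\langle b,x-z\rangle\le\varepsilon\|b\|^2/L+L\|v\|^2/\varepsilon$. $\square$

**Lemma 3.** *For any scenario and any bounded $\psi$,*

$$\mathbb E\sum_k\Delta\psi(m_k,v_k)\le\operatorname{osc}\psi+\operatorname{Lip}(\psi)P,$$

*where the last term is omitted if $P=0$.*

*Proof.* Let $m'_k=m_k+\sigma_kv_k=\mathbb E[u_k\mid\sigma_{\le k}]$. The left side equals

$$\mathbb E\sum_k\big(\psi(m_k')-\psi(m_k)\big)=\mathbb E\big[\psi(m'_n)-\psi(m_1)\big]+\sum_{k<n}\mathbb E\big[\psi(m'_k)-\psi(m_{k+1})\big].$$

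By Jensen's inequality, $\mathbb E\|m_k'-m_{k+1}\|\le\mathbb E\|u_k-u_{k+1}\|$. $\square$

### A.2 Upper Bound in Theorem 1

Lemma 3 with $\psi=\|\cdot\|^2$ gives $W_1\le2G\mathsf O^T_\varepsilon(P)+L(D^2+2DP)/\varepsilon$. Letting $\sigma_t$ choose between scenarios with means $w$ and $w'$ gives

$$W_t\Big(\frac{w+w'}2\Big)\ge c\Big(\frac{w_t+w_t'}2,\frac{w_t-w'_t}2\Big)+\frac{W_{t+1}(w)+W_{t+1}(w')}2.\tag{3}$$

Define $\Phi_t=\inf_w\{\sum_{s<t}\langle g_s,w_s\rangle-W_t(w)\}$. Let $\gamma=LD^2/(\varepsilon T)$, and let $\phi_t$ be the quantity of Lemma 1 at $x_t$. For any $w\in\mathcal U_T(P)$, evaluate the objective of $\Phi_t$ at $(w+w^t)/2$. Inequality (3), the choice of $w^t$ and Lemma 2 give

$$\Phi_t\le\frac{\Psi_t(w)+\Psi_t(w^t)}2-c\Big(\frac{w_t+x_t}2,\frac{w_t-x_t}2\Big)\le\Psi_t(w)+\gamma+\langle g_t,w_t-x_t\rangle+2\varepsilon\phi_t.$$

Taking the infimum over $w$ yields $\langle g_t,x_t\rangle\le\Phi_{t+1}-\Phi_t+2\varepsilon\phi_t+\gamma$. We have $\Phi_{T+1}\le\sum_t\langle g_t,u_t\rangle$ and $-\Phi_1=\sup W_1$. Summing over $t$,

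$$\sum_t\langle g_t,x_t-u_t\rangle\le2\varepsilon\sum_t\phi_t+2G\mathsf O^T_\varepsilon(P)+\frac{2LD(D+P)}\varepsilon.\tag{4}$$

The left side is at least $\mathrm{Reg}_T$, and $\sum_t\phi_t\le F_T+\mathrm{Reg}_T$. For $\varepsilon\le1/4$, rearranging gives

$$\mathrm{Reg}_T\le4\varepsilon F_T+4G\mathsf O_\varepsilon(P)+4LD(D+P)/\varepsilon.$$

Replace $\varepsilon$ by $\varepsilon/4$. $\square$

### A.3 Upper Bound in Theorem 2

Inequality (4) also holds on every initial segment of rounds, by padding with zero losses. Suppose $K_0\ge GD$ is such that its last two terms sum to at most $K_0/\varepsilon$ for all $\varepsilon\le1$.

In epoch $i=0,1,\dots$, run a fresh copy of the algorithm with $\varepsilon=2^{-i}$. End the epoch once its sum of the observable quantities $\phi_t$ exceeds $4^iK_0$. The final round of an epoch contributes at most $GD$, so the epoch has regret at most $3\cdot2^iK_0+GD\le4\cdot2^iK_0$. If the last epoch has index $I\ge1$, then $4^{I-1}K_0\le F_T+\mathrm{Reg}_T$. Hence

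$$\mathrm{Reg}_T\le8K_0+16\sqrt{K_0(F_T+\mathrm{Reg}_T)},$$

which implies (1) with $K=O(K_0)$.

Since $o_\varepsilon\le\chi/(4\varepsilon)$, we may take $K_0=G\kappa(P)/2+2LD(D+P)+GD$. It remains to absorb the lower-order terms. Let $z_0,z_1\in\mathcal X$ be at distance $D$, and put $e=(z_1-z_0)/D$. Then $\langle e,x-z_0\rangle\in[0,D]$ on $\mathcal X$, so $\ell=\langle e,\cdot-z_0\rangle+\delta$ belongs to $\mathcal A$.

The *diameter scenario* has $1+\lfloor P/D\rfloor$ steps and lets $\sigma_k$ choose $u_k\in\{z_0,z_1\}$. It has $|\langle\nabla\ell,v_k\rangle|=D/2$ and $\ell(u_k)\le2D$. Therefore $\kappa(P)\ge(D+P)/16$. This absorbs $GD$, and it absorbs $LD(D+P)$ when $LD\le G$. $\square$

## B Proof of the Lower Bounds

Fix a scenario of length $n$ and predictable functions $\ell_k\in\mathcal A$. Put $\alpha_k=|\langle\nabla\ell_k,v_k\rangle|$. We treat two cases together.

- **Case (i).** The algorithm is one-gradient, and $\lambda_k=\ell_k(m_k)$.
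- **Case (ii).** The algorithm has full information, and $\lambda_k$ is a predictable number with $\ell_k(u_k)\le\lambda_k$ for every $\sigma$.

**Lemma 4.** *In either case, let $\varepsilon\in(0,1]$ and let $M\ge1$ be an integer. For every horizon $T\ge nM$ there are admissible losses, and comparators with $P_T\le P$, such that*

$$\mathrm{Reg}_T-\varepsilon F_T\ge\frac G2\,\mathbb E\sum_k(\alpha_k-7\varepsilon\lambda_k)_+-\frac{nG^2}{2LM}.$$

*Proof.* Wherever $\alpha_k<7\varepsilon\lambda_k$, replace $\ell_k$ and $\lambda_k$ by zero. We use $n$ blocks of $M$ rounds, followed by zero losses with a constant comparator.

*Randomness.* Let $\pi=1-2^{-1/M}$, so that $\pi\le\frac12\le M\pi\le1$. Draw independent Bernoulli$(\pi)$ variables $\xi_t$ in advance. Choose a predictable sign $\tau_k$ with $\tau_k\langle\nabla\ell_k,v_k\rangle=-\alpha_k$. Set $\sigma_k=-\tau_k$ if all $\xi_t$ in block $k$ are zero, and $\sigma_k=\tau_k$ otherwise.

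Given the earlier blocks, $\sigma_k$ is uniform, and $\mathbb E[(\xi_t-\pi)\tau_k\sigma_k]=\pi$ for each round $t$ of block $k$. The comparator throughout that block is $u_k(\sigma)$.

Fix a block and drop the index $k$. Let $\bar u=m+\sigma v$, which is the conditional mean of $u$ given this block and the earlier ones. Since $m\pm v\in\mathcal X$ and $\ell(m)\le\lambda$, we have $0\le\ell(\bar u)\le2\lambda$. Also, given the earlier blocks,

$$\mathbb E[(\xi_t-\pi)\ell(\bar u)]=-\pi\alpha.\tag{5}$$

Let $\omega=G\pi/L$ and define the smoothed hinge

$$H(r)=\begin{cases}0,&r\le-\omega,\\(r+\omega)^2/(2\omega),&-\omega\le r\le0,\\r+\omega/2,&r\ge0.\end{cases}$$

*Losses in case (i).* Put $y_t=\ell(x_t)$ and

$$f_t=\begin{cases}G\ell,&y_t>5\lambda,\\G(1-\pi)\ell,&y_t\le5\lambda,\ \xi_t=1,\\G\pi H\big(\max\{y_t,\ell(u)\}-\ell(\cdot)\big),&y_t\le5\lambda,\ \xi_t=0.\end{cases}$$

These functions are convex, $G$-Lipschitz, $L$-smooth, and non-negative on $\mathcal X_\delta$. The third depends on $u$, but its gradient at $x_t$ is always $-G\pi\nabla\ell$. By induction, $x_t$ therefore depends only on $\xi_1,\dots,\xi_{t-1}$.

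Let $Z_t=(f_t(x_t)-(1+\varepsilon)f_t(u))/G$. We claim that its conditional mean, given this block and the earlier ones, is at least

$$Z_t'=\mathbf 1\{y_t\le5\lambda\}(\xi_t-\pi)y_t-(\xi_t-\pi)\ell(\bar u)-\varepsilon\big(2\lambda\xi_t+5\pi\lambda+\pi\omega/2\big).$$

If $y_t\le5\lambda$, the claim follows from

$$f_t(x_t)-f_t(u)=G(\xi_t-\pi)(y_t-\ell(u)),\qquad f_t(u)\le G\big(\xi_t\ell(u)+5\pi\lambda+\pi\omega/2\big).\tag{6}$$

If $y_t>5\lambda$, the conditional mean is $y_t-(1+\varepsilon)\ell(\bar u)\ge\lambda$, while $Z_t'\le\pi\ell(\bar u)\le\lambda$.

The first term of $Z'_t$ has mean zero. By (5), the mean of $Z_t$ given the earlier blocks is at least $\pi(\alpha-7\varepsilon\lambda-\omega/2)$.

*Losses in case (ii).* Use $G(1-\pi)\ell$ when $\xi_t=1$, and $G\pi H(\lambda-\ell(\cdot))$ when $\xi_t=0$. The whole function $f_t$ now depends only on $\xi_1,\dots,\xi_t$. We have $H(r)\ge r+\omega/2$, with equality at $r=\lambda-\ell(u)$. So (6) holds in every round, with "$\ge$" in place of its equality. The same lower bound on the mean of $Z_t$ follows.

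*Summation.* Sum over rounds and blocks, using $\frac12\le M\pi\le1$ and $\omega\le G/(LM)$. This proves the inequality in expectation, so it holds for some outcome. $\square$

**Lower bound in Theorem 1.** In case (i), let $\ell_k$ attain $o_{7\varepsilon}(m_k,v_k)$. Let $M\to\infty$ and take the supremum over scenarios. $\square$

**Lemma 5.** *In either case, if (1) is attainable at every horizon, then $K\ge\frac G{28}\,\mathbb E\sum_k\alpha_k^2/\lambda_k$.*

*Proof.* Replace each $\sigma_k$ by the majority of $N_k$ new signs, where $N_k$ is odd and predictable. During these steps repeat $u_k$ and $\ell_k$, and in case (ii) also $\lambda_k$. Pad each group to a common length with unused signs and the zero function. This gives a scenario with the same budget $P$.

Let $S$ be the sum of the $N_k$ signs, and condition on the earlier groups. The new values of $\alpha$ have expected sum at least

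$$\big|\mathbb E[S\,\ell_k(u_k)]\big|=\alpha_k\mathbb E|S|\ge\alpha_k\sqrt{N_k/2},$$

by Khintchine's inequality. The new values of $\lambda$ have expected sum $N_k\lambda_k$.

When $\alpha_k>0$, take $N_k=(1+o(1))\,\alpha_k^2/(392\varepsilon^2\lambda_k^2)$ as $\varepsilon\to0$. Otherwise take $N_k=1$. In the first case,

$$\alpha_k\sqrt{N_k/2}-7\varepsilon N_k\lambda_k=(1+o(1))\frac{\alpha_k^2}{56\varepsilon\lambda_k}.$$

Guarantee (1) implies $\mathrm{Reg}_T-\varepsilon F_T\le K/(4\varepsilon)+K$. Apply Lemma 4 with $M\to\infty$, multiply by $\varepsilon$, and let $\varepsilon\to0$. $\square$

**Lower bound in Theorem 2.** Apply Lemma 5 in case (i), and take the supremum over scenarios and predictable functions $\ell_k$. $\square$

## C Proof of Theorem 3

We adapt the covering argument of Ben-David et al. (2009) and Rakhlin et al. (2015) to the square roots of the functions in $\mathcal A$. Our trees prescribe an exact label on each edge. This supplies the upper bounds on $\ell_k(u_k)$ that case (ii) needs.

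**Trees.** For $\gamma>0$, the *label* of $u\in\mathcal U_T(P)$ at a pair $(k,\ell)\in[T]\times\mathcal A$ is $\lfloor\sqrt{\ell(u_k)}/\gamma\rfloor$. For $V\subset\mathcal U_T(P)$, let $r_\gamma(V,k)$ be the largest depth of a complete binary tree with these properties:

- its internal nodes are pairs $(k',\ell)$ with $k'\ge k$, and the times strictly increase along each branch;
- the two edges leaving a node carry labels that differ by at least $2$;
- for each branch, some $u\in V$ has all the labels on that branch.

Put $r_\gamma(\emptyset,k)=-1$ and $r_\gamma=r_\gamma(\mathcal U_T(P),1)$.

**Deep trees force regret.** A tree of depth $r_\gamma$ defines a scenario. The signs choose a branch, and the comparator is a sequence realizing that branch, restricted to the times on it. The restriction does not increase the path-length.

At a node whose larger label is $q\ge2$, case (ii) holds with $\lambda=(q+1)^2\gamma^2$. Moreover,

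$$2\alpha\ge\big(q^2-(q-1)^2\big)\gamma^2\ge(q+1)\gamma^2.$$

So $\alpha^2/\lambda\ge\gamma^2/4$. Lemma 5, applied to this scenario and to the diameter scenario, gives

$$G\gamma^2r_\gamma\le112K,\qquad G(D+P)\le448K.\tag{7}$$

**Shallow trees give small covers.** Fix a scenario of length $T$. Let $\ell_k$ attain $o_\varepsilon(m_k,v_k)$. Then $\min_{\mathcal X_\delta}\ell_k=0$, so $w_k:=\sqrt{\ell_k(u_k)}\le\sqrt{2D}$. For suitable predictable signs $\tau_k$,

$$\mathbb E\sum_ko_\varepsilon(m_k,v_k)=\mathbb E\sum_k(\tau_k\sigma_k-\varepsilon)w_k^2.\tag{8}$$

Let $J=\lceil\log_2T\rceil$ and $\gamma_j=2^{-j}\sqrt{2D}$. At resolution $\gamma=\gamma_j$, the labels at $(k,\ell_k)$ lie in $\{0,\dots,2^j\}$.

Consider a predictor that is given a list of time–label pairs with distinct times. It maintains a set $V$, initially $\mathcal U_T(P)$. At a listed time $k$, it outputs the listed label and restricts $V$ to the sequences with that label at $(k,\ell_k)$. At any other time $k$, it leaves $V$ unchanged and outputs a label whose restriction $V'$ would maximize $r_\gamma(V',k+1)$. For a fixed list, the outputs are predictable.

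Given $\sigma$, build the list in time order. Enter the true label of $u(\sigma)$ whenever the default output would be wrong by at least $2$. At such a time $k$, the restrictions for the true and default labels both admit trees of the depth $r$ admitted by the former. Joining them shows that $r_\gamma(V,k)\ge r+1$. So each entry lowers the depth by at least one, and $u(\sigma)$ stays in $V$. The list therefore has at most $r_\gamma$ entries.

There are at most $(1+T(2^j+1))^{r_\gamma}$ such lists. Convert an output $q$ to $\gamma_j(q-1)_+$. We obtain a family of predictable sequences, of log-cardinality $O(r_{\gamma_j}\log T)$, which for each $\sigma$ contains a sequence $\hat w^j$ with

$$0\le\hat w_k^j\le w_k\le\hat w_k^j+3\gamma_j\quad\text{for all }k.$$

For $j=0$ we take $\hat w^0=0$.

**Chaining.** Let $d_k^j=(\hat w_k^j)^2-(\hat w_k^{j-1})^2$. Then $|d_k^j|\le12\gamma_jw_k$, and $\sum_k|w_k^2-(\hat w_k^J)^2|\le6T\gamma_J\gamma_0\le12D$. Hence (8) is at most

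$$12D+\sum_{j=1}^J\mathbb E\sum_k\Big(\tau_k\sigma_kd_k^j-\frac{\varepsilon\,(d_k^j)^2}{144J\gamma_j^2}\Big).$$

For a fixed predictable sequence $(d_k)$ and $\eta>0$, we have $\mathbb E\exp\sum_k(\eta\tau_k\sigma_kd_k-\eta^2d_k^2/2)\le1$. So the expected maximum of $\sum_k(\tau_k\sigma_kd_k-\eta d_k^2/2)$ over $Q$ such sequences is at most $(\ln Q)/\eta$.

Apply this at level $j$, with $\eta=\varepsilon/(72J\gamma_j^2)$, to all pairs of sequences from the families at levels $j$ and $j-1$. We get

$$\varepsilon\,\mathsf O^T_\varepsilon(P)\le12D+O(\log^3T)\max_j\gamma_j^2r_{\gamma_j}.$$

The first claim now follows from (7). Also $LD(D+P)+GD=O(K)$ by (7), so Appendix A.3 applies with $K_0=O(K\log^3T)$. $\square$

## D Proof of Theorem 4

**Duality.** Lemma 3 gives $\kappa(0)\le\operatorname{osc}\psi$ for every entropic $\psi$. Conversely, let $W(x)$ be the supremum defining $\kappa(0)$, restricted to scenarios with mean $x$. Then $0\le W\le\kappa(0)$. Joining two scenarios as in (3) shows that $-W$ is entropic.

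Now let $\delta=0$. For upper bounds it suffices to consider non-constant $\ell$ with $\min_{\mathcal X}\ell=0$, and these satisfy $\ell\le D$. The lower bound $\kappa(0)\ge D/16$ was shown in Appendix A.3.

**Barriers and ellipsoids.** Let $B$ be a $\nu$-self-concordant barrier with minimum value $B(x_0)=0$. We use three facts from Nesterov and Nemirovskii (1994, Chapter 2):

- the unit Dikin ellipsoid at each interior point lies in $\mathcal X$;
- $B((1-s)x+sx_0)\le\nu\ln(1/s)$ for $x\in\mathcal X$ and $s\in(0,1]$;
- every convex body has a barrier with $\nu=O(d)$.

The first fact gives $\nabla^2B\succeq\nabla\ell\nabla\ell^\top/\ell^2$, so $B+\ln\ell$ is convex. Define

$$\psi(x)=24D\int_0^1B((1-s)x+sx_0)\,ds\in[0,24D\nu].$$

Then $\psi-\zeta(\ell)$ is convex, where $\zeta(z)=-24D\int_0^1\ln((1-s)z+s\ell(x_0))\,ds$. For $0<z\le D$,

$$\zeta''(z)\ge6D\int_0^{1/2}\frac{ds}{(z+sD)^2}=\frac{3D}{z(z+D/2)}\ge\frac2z.$$

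So $\psi-2\ell\ln\ell$ is convex. An ellipsoid has a barrier with $\nu=1$.

**$p$-norm balls, $1<p\le2$.** Let $q\ge2$ be the conjugate exponent. Since $\|a\|_q\le\|a\|_2$, scaling $\ell$ up reduces the problem to $\ell(x)=1-\langle a,x\rangle$ with $\|a\|_q=1$. Put $s=1-\|x\|_p^p$ and $x_i^*=\operatorname{sign}(x_i)|x_i|^{p-1}$. The inequality $(|r|^q-1)/q\ge(r^2-1)/2$, at $r=a_i/x_i^*$, gives

$$\ell(x)=\frac sp+\sum_i\Big(\frac{|a_i|^q}q+\frac{|x_i|^p}p-a_ix_i\Big)\ge\frac sp+\frac12\sum_i(a_i-x_i^*)^2|x_i|^{2-p}.$$

By Cauchy–Schwarz,

$$\frac{2\langle a,v\rangle^2}{\ell(x)}\le8\sum_i|x_i|^{p-2}v_i^2+\frac{4p\langle x^*,v\rangle^2}s.$$

Off the coordinate hyperplanes, the right side is dominated by the Hessian form of $\psi=8\|x\|_p^p/(p-1)+8(s\ln s-s)$. The function $\psi-2\ell\ln\ell$ is $C^1$ in the interior and continuous on $\mathcal X$, so it is convex. Finally, $\operatorname{osc}\psi\le16/(p-1)$.

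**$p$-norm balls, $2<p\le\infty$.** Take the fixed comparator $d^{-1/p}\sigma$ and $\ell_k(x)=1+x_k$. This gives $\kappa(0)\ge d^{1-2/p}=\frac D2d^{1/2-1/p}$.

For the matching upper bound on $[-1,1]^d$, write $\ell=\sum_i|a_i|(1\pm x_i)$. Cauchy–Schwarz gives $\langle a,v\rangle^2/\ell(x)\le\sum_iv_i^2/(1\pm x_i)$. By (2), the function $2\sum_i\sum_\pm(1\pm x_i)\ln(1\pm x_i)$ is entropic. Its oscillation is $O(d)=O(D\sqrt d)$.

**Polytopes.** Write each terminal value of the martingale as a convex combination of the vertices, and take conditional expectations. This lifts it to a martingale in the simplex. If the lifted position is $\mu$ and its step is $\pm\beta$, Cauchy–Schwarz gives $\langle\nabla\ell,v\rangle^2\le D\,\ell(m)\sum_i\beta_i^2/\mu_i$. By (2) and Lemma 3 for the negative entropy, $\kappa(0)\le2D\ln N$.

**Simplex.** Start with equal masses on $2^J$ coordinates, where $J=\lfloor\log_2d\rfloor$, and run a knockout tournament. Each step takes two coordinates of equal mass $\mu$ and gives their total mass to a uniformly chosen one. With $\ell$ equal to one of these coordinates, the step contributes $\mu$. Each level of the tournament contributes $1/2$, so $\kappa(0)\ge J/2$. $\square$

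## E Proof of the Bounds for Smooth Boundaries

### E.1 Analysis of the Regularizer

We show that $\psi$ is entropic for the margin $\delta_T$. By scaling, it suffices to consider $\ell=\ell_0+\delta_T$, where $\ell_0\ge0$ on $\mathcal X$ and $a=\nabla\ell_0$ is a unit vector.

Fix $x\pm v\in\mathcal X$ and write $s=s(x)$. Let $z$ be a boundary point nearest to $x$. Some ball of radius $\rho$ inside $\mathcal X$ touches $z$; let $z+\rho n$ be its center. The supporting hyperplane at $z$ is tangent to this ball, so it has inward normal $n$, and $x=z+sn$.

Non-negativity of $\ell_0$ on the two inscribed balls gives $\ell_0(x)\ge s$ and $\ell_0(z+\rho n)\ge\rho$. The second inequality rearranges to

$$\ell_0(x)\ge s+\tfrac12(\rho-s)\|a-n\|^2.$$

Since $\|a-n\|^2\le4$, we get $\ell_0(x)\ge\rho\|a-n\|^2/4$ both when $s\le\rho$ and when $s>\rho$. Therefore

$$\frac{\langle a,v\rangle^2}{\ell(x)}\le\frac{2\langle n,v\rangle^2}{s+\delta_T}+\frac{8\|v\|^2}\rho.\tag{9}$$

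The distances from $x\pm v$ to the supporting hyperplane are $s\pm\langle n,v\rangle\in[0,D]$, and they are at least $s(x\pm v)$. The function $h$ is non-increasing on $[0,D]$. By (2), the right side of (9) is at most $\Delta\psi(x,v)$, as required.

On $[0,D]$ we have $\operatorname{osc}h\le D$ and $|h'|\le\ln(1+T)$. Since $\rho\le D/2$,

$$\operatorname{osc}\psi\le10D^2/\rho,\qquad\operatorname{Lip}(\psi)\le4\ln(1+T)+16D/\rho.$$

It follows that

$$\operatorname{osc}R+2\operatorname{Lip}(R)P_T\le K_T/\varepsilon,\qquad2\Delta R\ge c,\tag{10}$$

where $c$ is defined with margin $\delta_T$.

### E.2 Proof of Theorem 5

**Expert-regret.** Let $B_t(u)=R(u)-R(x_t)-\langle\theta_t,u-x_t\rangle$, which is non-negative on $\mathcal X$. The optimality condition gives

$$\langle g_t,x_{t+1}-u_t\rangle\le B_t(u_t)-B_{t+1}(u_t)-B_t(x_{t+1}).$$

Put $m=(x_t+x_{t+1})/2$ and $v=(x_{t+1}-x_t)/2$. Since $B_t(m)\ge0$, (10) gives $B_t(x_{t+1})\ge2\Delta R(m,v)\ge c(m,v)$.

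Take $\ell$, $b$ and $\phi_t$ from Lemma 1 with margin zero. Then $\ell+G\delta_T$ is non-negative on $\mathcal X_{\delta_T}$, so Lemma 2 gives

$$\langle g_t,x_t-x_{t+1}\rangle\le B_t(x_{t+1})+2\varepsilon(\phi_t+G\delta_T).$$

Moreover, $B_1(u_1)\le\operatorname{osc}R$ and $B_t(u_t)-B_t(u_{t-1})\le2\operatorname{Lip}(R)\|u_t-u_{t-1}\|$. Summing over $t$,

$$\sum_t\langle g_t,x_t-u_t\rangle\le2\varepsilon\sum_t\phi_t+2\varepsilon GD+K_T/\varepsilon.$$

Part (a) follows from $\sum_t\phi_t\le F_T+\mathrm{Reg}_T$ and $2GD\le K_T$. Part (c) follows from the doubling argument of Appendix A.3 with $K_0=2K_T$, evaluated at $P$.

**Meta-regret.** AdaHedge has regret at most $2\sqrt{V\ln N}+S(\frac43\ln N+2)$ (de Rooij et al., 2014, Theorem 6). Here $V$ is the sum over rounds of the variance of the losses under its weights, and $S$ bounds the range of the losses in one round. In our case $S\le GD$.

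Apply Lemma 1 at the combined decision $x_t$. Since $0\le\ell\le GD$ on $\mathcal X$, the variance in round $t$ is at most

$$2\sum_ip_{t,i}\ell(x_{t,i})^2+2D^2\|b\|^2\le2GD\,\ell(x_t)+2D^2\|b\|^2\le(2GD+4LD^2)f_t(x_t).$$

So $V\le(2GD+4LD^2)(F_T+\mathrm{Reg}_T)$.

**Dynamic regret.** We may assume $\min_{\mathcal X}f_t=0$, so that $F_T\le GDT\le K_TT$. Some $\varepsilon_i$ is then within a factor $2$ of $\min\{1/4,\sqrt{K_T/F_T}\}$. By (a), that expert has regret $O(K_T+\sqrt{K_TF_T})$. Adding the meta-regret and solving the resulting quadratic inequality for $\mathrm{Reg}_T$ proves (b). $\square$

### E.3 Proof of Theorem 6

**Part (a).** Take $z_0,z_1$ and $\ell=\langle e,\cdot-z_0\rangle$ as in Appendix A.3. Let $S=\lfloor P/(2D)\rfloor$, and let $J\ge1$ be the largest integer with $8^{J+1}\le TLD^2/(GP)$.

The scenario has $S$ groups of $2^J$ trials. A trial uses $J$ consecutive signs and succeeds if they all equal $+1$. The comparator is $z_1$ during the first successful trial of each group, and $z_0$ at all other times. Its path-length is at most $2SD\le P$, and the length of the scenario is $n=SJ2^J$.

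Call a trial *active* if no earlier trial of its group has succeeded. In an active trial, the first $j-1$ signs are positive with probability $2^{1-j}$. In that event, step $j$ has $\alpha=\lambda=D2^{j-1-J}$. At all other steps, $\alpha=\lambda=0$. So an active trial contributes $JD2^{-J}$ to the expected sum of the $\alpha_k$.

A group contains a success with probability at least $1/2$, so it has at least $2^{J-1}$ active trials on average. Hence $\mathbb E\sum_k\alpha_k\ge SJD/2$.

Apply Lemma 4 in case (i), with $\varepsilon=1/14$ and $M=\lceil2^{J+3}G/(LD)\rceil$. This is allowed because $nM\le8^{J+1}GP/(LD^2)\le T$. We obtain an instance with

$$\mathrm{Reg}_T-\frac{F_T}{14}\ge\frac{GSJD}8-\frac{GSJD}{16}.$$

By (1), the left side is at most $9K/2$. Therefore $K\ge GSJD/72\ge GPJ/288$.

**Part (b).** Use $1+\lfloor P/D\rfloor$ passes of $d$ rounds, with fresh signs in each pass. In round $i$ of a pass, the loss is $G(2\rho-\sigma_ix^{(i)})$ and the comparator is $\rho\sigma$. The losses are non-negative on $\mathcal X$. In each round the comparator pays $G\rho$, and the player pays $2G\rho$ in expectation.

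So some outcome has $\mathrm{Reg}_T\ge F_T=G\rho d(1+\lfloor P/D\rfloor)$, and (1) forces $K\ge F_T/4$. Since $D=2\rho(\sqrt d+1)\le4\rho\sqrt d$, this is $\Omega(GD(D+P)/\rho)$. $\square$
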